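# The worst-case approximation factor of convex polynomial scalarizations in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider possibly non-convex vector minimization problems whose image set is a compact subset of the interior of a proper ordering cone $K\subseteq\mathbb R^k$. They are scalarized by polynomials of degree at most $p$ that are convex and $K$-strongly increasing on $K$. We ask within which factor the resulting properly efficient solutions approximate every feasible solution or, equivalently, how large the vector duality gap can be. Over all such cones and problems the worst factor is $k$ for $p=1$, $\sqrt k$ for $p=2$, and $\sqrt{k/p}$ up to absolute constants for $2\le p\le k$. Thus, in contrast with the componentwise order, no fixed degree improves on the order of magnitude of the quadratic scalarization. The polynomials need not be homogeneous.

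**Keywords.** Multiobjective duality; properly efficient solutions; polynomial scalarization; approximation factor; ordering cones

**AMS subject classification (2020).** 90C29, 90C46, 41A10, 52A27

## 1 Introduction

Scalarization replaces a multiobjective problem by a family of scalar ones. In the framework of Boţ, Grad and Wanka (cf. [5]) one fixes an ordering cone $K$ and a set $\mathcal S$ of convex $K$-strongly increasing functions. This set determines both the $\mathcal S$-properly efficient solutions and a vector dual problem. Their special cases run from the linear to the quadratic scalarization, and it is natural to ask what is gained by raising the degree further. For convex problems with values in the interior of the domain of the scalarization functions nothing is gained (see Remark 1). Without convexity the families differ, and we compare them through the factor within which their properly efficient solutions approximate all feasible ones.

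For the non-negative orthant of $\mathbb R^k$ this subject is well developed. The linear scalarization has the factor $k$ (cf. [3, 8]), and weighted $\ell_p$ norms have the factor $k^{1/p}$ (cf. [8, 9]). Hence a degree of order $\log k$ already gives a constant factor. Approximation involving other ordering cones is treated in [10, 15]. We know of no work determining what scalarizations of a given degree can guarantee for an arbitrary cone.

The closest results belong to convex geometry. Barvinok (cf. [1], see also [2]) approximated every norm on $\mathbb R^k$ by the $p$-th root of a form of even degree $p\le k$ within a factor of order $\sqrt{k/p}$. Li (cf. [12]) recently proved that non-negative forms cannot do better for the $\ell_1$ norm. Our upper estimate adapts Barvinok's construction. The lower estimate meets two difficulties that are absent from [12]. The test points must lie in the cone, so that they are large in one direction only, and the scalarization functions need not be homogeneous.

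We prove that the orthant, like every polyhedral cone, is a worst case for degrees one and two, but that this fails for higher degrees and large $k$. The worst factor has order $\sqrt{k/p}$ throughout the range $2\le p\le k$. The main step is the construction of two probability measures that polynomials of degree $p$ can hardly distinguish. Comparing measures through their moments is a standard device (see for instance [6]). What appears to be new is a doubling procedure that keeps the error small while the size of the supports grows only linearly.

The second section introduces the notation and carries out this construction. The third contains the estimates for the multiobjective problem and their interpretation by duality. In the fourth we treat linear, quadratic and norm scalarizations, as well as arbitrary finite dimensional spaces of scalarization functions. Some conclusions follow.

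## 2 Preliminaries and a test set for scalar polynomials

### 2.1 Preliminaries

A cone $K\subseteq\mathbb R^k$ is called *proper* if it is closed, convex, pointed and has a non-empty interior. Its dual cone is $K^*$, and $y\leqq_K z$ means $z-y\in K$.

**Definition 1.** (cf. [5]) A function $s:K\to\mathbb R$ is *$K$-strongly increasing* if $s(y)<s(z)$ for all distinct $y,z\in K$ with $y\leqq_K z$.

In any dimension $m$ we denote by $\|\cdot\|$ the $\ell_1$ norm of $\mathbb C^m$, by $\operatorname{dist}$ the corresponding distance, and by $B_r$ the *real* ball $\{z\in\mathbb R^m:\|z\|\le r\}$. Fix an integer $p\ge1$ and let $\mathcal P$ be the space of real polynomials of degree at most $p$ on $\mathbb R^m$. All measures are real and finitely supported. We write $\nu(u)$ for the integral of $u$, and $\delta_0$ for the unit mass at the origin. For $r\ge0$ and $a>0$ put

$$|u|_{r,a}=\sup_{z\in\mathbb C^m}|u(z)|e^{-a\operatorname{dist}(z,B_r)},\qquad \|\nu\|_{r,a}=\sup\{|\nu(u)|:u\in\mathcal P,\ |u|_{r,a}\le1\}.$$

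The last supremum does not change if complex coefficients are allowed. Indeed, one can multiply $u$ by a unimodular number making $\nu(u)$ real and then replace it by $(u(z)+\overline{u(\bar z)})/2$. A probability measure on $B_r$ satisfies $\|\nu\|_{r,a}\le1$.

We use the following classical results.

(A) (Bernstein's lemma, cf. [14]) A complex polynomial $g$ in one variable, of degree at most $p$, satisfies
$$|g(w)|\le\big(|w|+\sqrt{|w|^2+1}\big)^p\max_{[-1,1]}|g|\le e^{p|w|}\max_{[-1,1]}|g|\qquad\forall w\in\mathbb C.$$

(B) (Two constants theorem, cf. [14]) Let $\varphi$ be holomorphic near the half disc $\{|w|\le R,\ \operatorname{Im}w\ge0\}$, with $|\varphi|\le M$ on the semicircle and $|\varphi|\le 1/M$ on the diameter. Then $|\varphi(it)|\le M^{2\theta-1}$ for $0<t<R$, where $\theta=\frac4\pi\arctan\frac tR$ is the harmonic measure of the semicircle at $it$.

(C) (Kiefer and Wolfowitz, cf. [11]) If $V$ is an $M$-dimensional space of real continuous functions on a compact set, there is a finitely supported probability measure $\mu$ on this set such that $\max g^2\le M\mu(g^2)$ for all $g\in V$.

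(D) (Minkowski, cf. [4]) A compact convex set $\Lambda$ of dimension $m$ with centroid $\lambda_0$ satisfies $\lambda_0-\Lambda\subseteq m(\Lambda-\lambda_0)$.

### 2.2 A test set for scalar polynomials

**Proposition 1.** *(a) For measures $\nu$ on $\mathbb R^m$ and $\nu'$ on $\mathbb R^{m'}$ one has $\|\nu\otimes\nu'\|_{r+r',a}\le\|\nu\|_{r,a}\|\nu'\|_{r',a}$.*

*(b) If $a\ge1$ and $u\in\mathcal P$, then $|u|_{r,a}\le\max_{B_{r+4p}}|u|$.*

**Proof.** (a) Let $|u|_{r+r',a}\le1$. Since
$$\operatorname{dist}((z,z'),B_{r+r'})\le\operatorname{dist}(z,B_r)+\operatorname{dist}(z',B_{r'}),$$
the polynomial $v(z')=\nu(u(\cdot,z'))$ satisfies $|v|_{r',a}\le\|\nu\|_{r,a}$. It remains to apply $\nu'$ to $v$.

(b) Let $t=\operatorname{dist}(z,B_r)>0$. Write $z=b+x+iy$, with $b\in B_r$, $x,y$ real and $\|x+iy\|=t$. The polynomial $g(\alpha,\beta)=u(b+2p(\alpha x+\beta y)/t)$ is bounded on $[-1,1]^2$ by $\max_{B_{r+4p}}|u|$. Applying (A) in each variable gives
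$$|u(z)|=\Big|g\Big(\frac t{2p},\frac{it}{2p}\Big)\Big|\le e^t\max_{B_{r+4p}}|u|.$$
For $t=0$ this inequality is obvious. □

The next statement shows that an error measured in $\|\cdot\|_{r,a}$ can be reduced by adding small masses on a slightly larger real ball.

**Proposition 2.** *Let $0<a'<a$ and $r'=r+10/(a-a')$. Suppose that $\nu(1)=0$ and $\|\nu\|_{r,a}\le\varepsilon$. Then there are non-negative measures $\sigma^+,\sigma^-$ on $B_{r'}$, having the same total mass, at most $7\varepsilon$, such that*
$$\|\nu-\sigma^++\sigma^-\|_{r',a'}\le\varepsilon/6.$$

**Proof.** We first show that
$$|u|_{r,a}\le\max\Big\{\tfrac1{12}|u|_{r',a'},\ 12\max_{B_{r'}}|u|\Big\}\qquad\forall u\in\mathcal P.\tag{1}$$
By homogeneity assume that the right-hand side is $1$. Put $L=2.5/(a-a')$, so that $r'=r+4L$. Take $z=x+iy$ with $x,y$ real, and let $t=\operatorname{dist}(z,B_r)$. We have to prove $|u(z)|\le e^{at}$.

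If $t\ge L$, then $|u(z)|\le12e^{a't}\le e^{at}$, because $e^{2.5}>12$.

If $t<L$, then $\|y\|\le t$ and $\|x\|\le r+L$. The case $y=0$ is immediate. Otherwise consider
$$\varphi(w)=u\big(x+wy/\|y\|\big)e^{ia'w},\qquad |w|\le3L,\quad\operatorname{Im}w\ge0.$$
The real part of the argument of $u$ lies in $B_{r'}$, and its imaginary part has norm $\operatorname{Im}w$. Thus $|\varphi|\le12$ on the half disc and $|\varphi|\le1/12$ on its diameter. Since $\frac4\pi\arctan\frac13<\frac12$, statement (B) yields $|\varphi(i\|y\|)|\le1$. Hence $|u(z)|\le e^{a'\|y\|}\le e^{at}$, and (1) is proved.

By (1) and the Hahn–Banach theorem, $\nu$ is on $\mathcal P$ a sum $\ell_1+\ell_2$ of linear functionals with
$$|\ell_1(u)|\le\tfrac\varepsilon{12}|u|_{r',a'},\qquad|\ell_2(u)|\le12\varepsilon\max_{B_{r'}}|u|.$$
As $\mathcal P$ is finite dimensional, the unit ball dual to the maximum norm on $B_{r'}$ is the convex hull of the point evaluations and their negatives. So $\ell_2$ is represented by a finitely supported measure $\sigma_0$ on $B_{r'}$ of total variation at most $12\varepsilon$. Moreover $|\sigma_0(1)|=|\ell_1(1)|\le\varepsilon/12$.

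The measure $\sigma=\sigma_0-\sigma_0(1)\delta_0$ has total mass zero and total variation at most $13\varepsilon$, and $\|\nu-\sigma\|_{r',a'}\le\varepsilon/12+\varepsilon/12$. Its positive and negative parts have the required properties. □

Now fix an integer $n\ge3601$ and put $d=n(n-1)/2$. The coordinates of $\mathbb R^d$ are indexed by the pairs $1\le i<l\le n$. For a vector $z=(z^1,\dots,z^m)$ consisting of any number of blocks $z^b\in\mathbb R^d$, define
$$h(z)=\sum_{b=1}^m\ \max_{\omega\in\{-1,1\}^n}\ \sum_{i<l}z^b_{il}\,\omega_i\omega_l.$$
This function is polyhedral and sublinear. The products $\omega_i\omega_l$ are linearly independent and have mean zero, so $0<h(z)\le\|z\|$ for $z\ne0$.

**Theorem 1.** (test set) *Let $P\ge p$ be a power of two. There is a non-empty finite set $T\subseteq\mathbb R^{Pd}$ with the following properties.*

*(a) Every $z\in T$ satisfies $h(-z)\le61P$ and $h(z)\ge P(n-1)/240$.*

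*(b) If $u\in\mathcal P$ satisfies $0\le u\le1$ on $B_{64P}$ and $u\ge0$ on $\{z:h(-z)\le61P\}$, then $\min_Tu\le16$.*

**Proof.** Put $H=(n-1)/60\ge60$ and, for $j\ge0$,
$$a_j=1+(2/3)^j,\qquad r_j=60\big(2^j-(3/2)^j\big),\qquad\varepsilon_j=2^{-j}/84.$$
Then $r_0=0$ and $r_{j+1}=2r_j+10/(a_j-a_{j+1})$. We construct probability measures $\mu_j,\nu_j$ on $\mathbb R^{2^jd}$ such that

(i) $\nu_j$ is supported in $B_{r_j}$ and $\|\mu_j-\nu_j\|_{r_j,a_j}\le\varepsilon_j$,

(ii) $h(-z)\le r_j+2^j$ and $h(z)\le r_j+2^jH$ on the support of $\mu_j$,

(iii) $\mu_j(h)\ge2^jH\big(\frac12+2^{-j-1}\big)$.

Let $\nu_0=\delta_0$. Let $\mu_0$ be the distribution of the vector $\zeta$ with $\zeta_{il}=\xi_i\xi_l/(30n)$, where $\xi$ is uniformly distributed on $\{-1,1\}^n$. The identity
$$\sum_{i<l}\zeta_{il}\,\omega_i\omega_l=\frac{(\xi^T\omega)^2-n}{60n}$$
gives $h(\zeta)=H$ and $h(-\zeta)\le1/60$. Thus (ii) and (iii) hold for $j=0$.

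To verify (i), take $u=\sum_\alpha u_\alpha z^\alpha$ with $|u(z)|\le e^{2\|z\|}$ on $\mathbb C^d$. Cauchy's estimate on the polydisc whose radii are the entries of $\alpha/2$ gives $|u_\alpha|\le(2e)^{|\alpha|}/\alpha!$. All moments $\mu_0(z^\alpha)$ are non-negative, since a monomial in independent signs has mean $0$ or $1$. With $\tau=e/30<1/10$ we obtain
$$|\mu_0(u)-u(0)|\le\sum_{\alpha\ne0}\frac{(2e)^{|\alpha|}}{\alpha!}\mu_0(z^\alpha)
=\mathbb E\,e^{\tau((\sum_i\xi_i)^2/n-1)}-1\le\frac{e^{-\tau}}{\sqrt{1-2\tau}}-1<\frac1{84}.$$
Here we used that the even moments of $\sum_i\xi_i/\sqrt n$ do not exceed the standard Gaussian ones. We also used that $e^{-\tau}/\sqrt{1-2\tau}$ increases with $\tau$ and is smaller than $1.0117$ at $\tau=1/10$.

Suppose that $\mu_j$ and $\nu_j$ have been constructed, and put $E=\mu_j-\nu_j$. The measure
$$\nu=\mu_j\otimes\mu_j-\nu_j\otimes\nu_j=E\otimes\nu_j+\nu_j\otimes E+E\otimes E$$
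has total mass zero, and $\|\nu\|_{2r_j,a_j}\le3\varepsilon_j$ by Proposition 1(a). Proposition 2 supplies measures $\sigma^\pm\ge0$ on $B_{r_{j+1}}$, of common mass $m_j\le21\varepsilon_j=2^{-j-2}$, such that
$$\|\nu-\sigma^++\sigma^-\|_{r_{j+1},a_{j+1}}\le\varepsilon_j/2=\varepsilon_{j+1}.$$
Define
$$\mu_{j+1}=\frac{\mu_j\otimes\mu_j+\sigma^-}{1+m_j},\qquad\nu_{j+1}=\frac{\nu_j\otimes\nu_j+\sigma^+}{1+m_j}.$$
Property (i) follows at once. Property (ii) holds because $h$ is additive over blocks and $h(\pm z)\le r_{j+1}$ on the support of $\sigma^-$. Since $h\ge0$, we also have
$$\mu_{j+1}(h)\ge2\mu_j(h)(1-m_j)\ge2^{j+1}H\big(\tfrac12+2^{-j-1}-2^{-j-2}\big),$$
which is (iii).

Finally write $P=2^J$, and let $T$ consist of the points in the support of $\mu_J$ at which $h\ge PH/4$. As $r_J\le60P$, assertion (a) follows from (ii). On the whole support $h\le2PH$, so (iii) yields
$$PH/2\le PH/4+2PH\,\mu_J(T).$$
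Therefore $T$ has $\mu_J$-measure at least $1/8$.

Take $u$ as in (b). Since $r_J+4p\le64P$, Proposition 1(b) gives $|u|_{r_J,a_J}\le1$. By (i), $\mu_J(u)\le\nu_J(u)+\varepsilon_J\le2$. As $u\ge0$ on the support of $\mu_J$, we conclude that $\frac18\min_Tu\le2$. □

## 3 Approximation and duality for the multiobjective problem

Let $K\subseteq\mathbb R^k$ be a proper cone. Consider

$$(P_v)\qquad\qquad\operatorname*{v-min}_{x\in\mathcal A}F(x),$$

where $F(\mathcal A)$ is a non-empty compact subset of $\operatorname{int}(K)$. No convexity is assumed, so every such subset is the image set of some problem. Let $\mathcal S$ be a non-empty set of continuous $K$-strongly increasing functions on $K$.

**Definition 2.** (cf. [5]) An element $\bar x\in\mathcal A$ is *$\mathcal S$-properly efficient* if it minimizes $s\circ F$ over $\mathcal A$ for some $s\in\mathcal S$.

**Definition 3.** (see also [9, 15]) The *approximation factor* $\rho(\mathcal S)$ is the infimum of the numbers $\rho\ge1$ with the following property: for every problem $(P_v)$ and every $x\in\mathcal A$ there is an $\mathcal S$-properly efficient $\bar x$ with $F(\bar x)\leqq_K\rho F(x)$.

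Denote by $\mathcal S_p(K)$ the set of polynomials of degree at most $p$ that are convex and $K$-strongly increasing on $K$. Put
$$\rho_p(K)=\rho(\mathcal S_p(K)),\qquad\rho_p(k)=\sup\{\rho_p(K):K\subseteq\mathbb R^k\text{ a proper cone}\}.$$

To $(P_v)$ we attach the dual problem

$$(D_v)\qquad\operatorname*{v-max}_{z\in Z}z,\qquad Z=\Big\{z\in K:\ s(z)\le\min_{x\in\mathcal A}s(F(x))\text{ for some }s\in\mathcal S\Big\}.$$

Dual problems built on monotone scalarization functions go back to [7]. Weak duality is immediate: no element of $Z$ lies in $F(\mathcal A)+(K\setminus\{0\})$.

**Remark 1.** Assume the convexity hypotheses and the constraint qualification of [5], with scalarization domain $K$. By [5, Theorem 1], $Z$ is then exactly the set of objective values of the vector dual introduced there. Moreover, if $\bar x$ minimizes $s\circ F$, the optimality conditions in [5, Theorem 2] give a subgradient $\beta$ of $s$ at $F(\bar x)$ such that $\bar x$ minimizes $\beta^TF$ over $\mathcal A$. For $v\in K\setminus\{0\}$ and small $t>0$ we have $s(F(\bar x)-tv)<s(F(\bar x))$, whence $\beta^Tv>0$. So in this setting every $\mathcal S$-properly efficient solution is already delivered by the linear scalarization.

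Without convexity, the approximation factor is precisely the multiplicative duality gap.

**Proposition 3.** *The number $\rho(\mathcal S)$ is the infimum of all $\rho\ge1$ such that, for every problem $(P_v)$ and every $z\in\operatorname{int}(K)$, one has $z\in Z$ or $\rho z\in F(\mathcal A)+K$.*

**Proof.** Write $Y=F(\mathcal A)$. Suppose that $\rho$ has the property in Definition 3, and apply it to the image set $Y\cup\{z\}$. Some $s\in\mathcal S$ has a minimizer $\bar y\leqq_K\rho z$ on this set. If $\bar y=z$, then $z\in Z$. Otherwise $\rho z\in Y+K$.

Conversely, suppose that $\rho$ has the property in the statement. Take $y\in Y$ and $\rho'>\rho$, and consider the compact set $Y'=Y\setminus(\rho'y-\operatorname{int}(K))$. Since $\rho y\notin Y'+K$, there is an $s\in\mathcal S$ with $s(y)\le s(y')$ for all $y'\in Y'$ (any $s$ will do if $Y'$ is empty). A minimizer of $s$ over $Y$ either lies outside $Y'$, or lies in $Y'$, in which case $y$ is a minimizer too. In both cases some minimizer $\bar y$ satisfies $\bar y\leqq_K\rho'y$. □

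All our lower estimates use the following observation.

**Proposition 4.** *Let $y\in\operatorname{int}(K)$, let $W\subseteq\operatorname{int}(K)$ be finite and non-empty, and let $\rho>0$. Assume that $\min_Ws<s(y)$ for every $s\in\mathcal S$ and that no $w\in W$ satisfies $w\leqq_K\rho y$. Then $\rho(\mathcal S)\ge\rho$.*

**Proof.** In a problem with image set $W\cup\{y\}$, every $\mathcal S$-properly efficient solution has its value in $W$. None of these values approximates $y$ within a factor at most $\rho$. □

For the upper estimates we attach to $y\in\operatorname{int}(K)$ the set $\Lambda_y=\{\lambda\in K^*:\lambda^Ty=1\}$. It is a compact base of $K^*$, of dimension $k-1$, and
$$z\leqq_K\rho y\iff\max_{\lambda\in\Lambda_y}\lambda^Tz\le\rho.\tag{2}$$

**Theorem 2.** (upper estimate) *Let $p\ge2$ and $q=\lfloor p/2\rfloor$. Every proper cone $K\subseteq\mathbb R^k$ satisfies*
$$\rho_p(K)\le\binom{k+q-1}{q}^{1/(2q)}.$$

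**Proof.** Fix $x\in\mathcal A$, and put $y=F(x)$ and $M=\binom{k+q-1}q$. The restrictions to $\Lambda_y$ of the forms of degree $q$ make up a space of dimension at most $M$. By (C), applied to the functions $\lambda\mapsto(\lambda^Tz)^q$, there are $\lambda_i\in\Lambda_y$ and positive weights $c_i$ with sum one such that
$$\max_{\lambda\in\Lambda_y}(\lambda^Tz)^{2q}\le Ms(z)\quad\forall z\in\mathbb R^k,\qquad\text{where }s(z)=\sum_ic_i(\lambda_i^Tz)^{2q}.\tag{3}$$
The polynomial $s$ is convex. Each $\lambda_i$ is non-negative on $K$, and (3) shows that at every $v\in K\setminus\{0\}$ at least one of them is positive. Hence $s\in\mathcal S_p(K)$.

If $\bar x$ minimizes $s\circ F$, then $s(F(\bar x))\le s(y)=1$. Now (2) and (3) give $F(\bar x)\leqq_KM^{1/(2q)}y$. □

**Theorem 3.** (lower estimate) *For all positive integers $k$ and $p$ there is a proper polyhedral cone $K\subseteq\mathbb R^k$ with $\rho_p(K)\ge10^{-6}\sqrt{k/p}$.*

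**Proof.** We may assume that $\sqrt{k/p}>10^6$. Choose a power of two $P$ with $p\le P<2p$, and let $n$ be the largest integer with $1+Pn(n-1)/2\le k$. Maximality gives $k\le Pn(n+1)/2<p(n+1)^2$, so
$$n-1\ge0.9\sqrt{k/p}.\tag{4}$$
In particular Theorem 1 applies. With its notation put
$$K_0=\{(t,z)\in\mathbb R\times\mathbb R^{Pd}:t\ge h(-z)\}.$$
By the properties of $h$, this is a proper polyhedral cone whose interior is given by the strict inequality. The point $y=(2176P,0)$ and the set $W=\{(64P,z):z\in T\}$ lie in this interior.

Take $s\in\mathcal S_p(K_0)$. After adding a constant and multiplying by a positive number we have $s(0,0)=0$ and $s(128P,0)=1$. Let $u(z)=s(64P,z)$. For $z\in B_{64P}$ both points $(64P,\pm z)$ belong to $K_0$, so
$$(0,0)\leqq_{K_0}(64P,z)\leqq_{K_0}(128P,0).$$
Consequently $0\le u\le1$ on $B_{64P}$. Also $u(z)\ge0$ whenever $h(-z)\le61P$. Theorem 1(b) gives $\min_Ws\le16$, whereas $s(y)\ge17$ by convexity, as $2176=17\cdot128$.

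For $z\in T$, the relation $(64P,z)\leqq_{K_0}\rho y$ means $2176\rho P-64P\ge h(z)$. By Theorem 1(a) it fails for $\rho=(n-1)/(240\cdot2176)$. This number exceeds $10^{-6}\sqrt{k/p}$ by (4).

Finally let $K=K_0\times\mathbb R_+^{k-1-Pd}$, and complete $y$ and the points of $W$ by coordinates equal to one. Fixing these coordinates turns an element of $\mathcal S_p(K)$ into an element of $\mathcal S_p(K_0)$. The assertion therefore follows from Proposition 4. □

**Theorem 4.** (worst-case factor) *For $2\le p\le k$,*
$$10^{-6}\sqrt{k/p}\ \le\ \rho_p(k)\ \le\ 4\sqrt{k/p}.$$
*The same estimates hold for the worst multiplicative duality gap, in the sense of Proposition 3, between $(P_v)$ and $(D_v)$ with $\mathcal S=\mathcal S_p(K)$.*

**Proof.** As $q=\lfloor p/2\rfloor\ge p/3$, we have $\binom{k+q-1}q\le(e(k+q)/q)^q\le(4ek/p)^q$. Apply Theorems 2 and 3 and Proposition 3. □

**Remark 2.** For every fixed $p\ge2$ the factor $\rho_p(k)$ thus has order $\sqrt k$. A factor bounded independently of $k$, for all proper cones, requires a degree of order at least $k$, and degree $k$ suffices. Theorem 3 covers polynomials translated by reference points, as long as they are convex and strongly increasing on $K$. Its proof uses convexity only along one ray.

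## 4 Special cases and related scalarizations

### 4.1 Linear and quadratic scalarization

For the first two degrees the exact factor can be found, and every polyhedral cone attains it. The orthant case of the linear statement is known (cf. [3, 8]). The lower estimate below resembles the bound for the parameter of a barrier at a vertex in [13].

**Theorem 5.** *Every proper cone $K\subseteq\mathbb R^k$ satisfies $\rho_1(K)\le k$ and $\rho_2(K)\le\sqrt k$. If $K$ is polyhedral, both inequalities are equalities.*

**Proof.** The case $k=1$ is trivial, so let $k\ge2$. The quadratic upper estimate is Theorem 2 with $q=1$.

For the linear one, let $\lambda_0$ be the centroid of $\Lambda_y$, where $y=F(x)$. By (D), $k\lambda_0-\lambda\in K^*$ for all $\lambda\in\Lambda_y$. Thus $\max_{\Lambda_y}\lambda^Tz\le k\lambda_0^Tz$ for $z\in K$. It follows that $z\mapsto\lambda_0^Tz$ is $K$-strongly increasing, and by (2) any minimizer $\bar x$ of $\lambda_0^TF$ satisfies $F(\bar x)\leqq_Kky$.

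Now let $K$ be polyhedral, $p\in\{1,2\}$ and $1\le\rho<\theta<k^{1/p}$. Take a chain of faces $\{0\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_k=K$. Choose $v_j\in G_j\setminus G_{j-1}$, and $\lambda_j\in K^*$ vanishing on $K$ exactly on $G_{j-1}$. With $v_0\in\operatorname{int}(K)$ and $t>0$ put
$$w_j=t^jv_j+t^{k+1}v_0,\qquad y=\sum_{j=1}^kw_j.$$
Both $\lambda_j^Tw_j$ and $\lambda_j^Ty$ equal $t^j\lambda_j^Tv_j+O(t^{j+1})$, and $\lambda_j^Tv_j>0$. For small $t$, therefore, none of the points $\theta w_j\in\operatorname{int}(K)$ satisfies $\theta w_j\leqq_K\rho y$.

Take $s\in\mathcal S_p(K)$, normalized by $s(0)=0$. Write $s(z)=c^Tz+z^TQz$ with $Q$ symmetric, and $Q=0$ if $p=1$. Monotonicity gives $(c+2Qz)^Tw\ge0$ for all $z,w\in K$, hence $c^Tw\ge0$ and $z^TQw\ge0$. Consequently
$$\sum_{j=1}^ks(\theta w_j)\le\theta^ps(y)<ks(y).$$
Proposition 4 with $W=\{\theta w_1,\dots,\theta w_k\}$ gives $\rho_p(K)\ge\rho$, and we let $\rho$ tend to $k^{1/p}$. □

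### 4.2 Norm scalarization

Let the proper cone $K$ be defined by $m$ inequalities $\lambda_i^Tz\ge0$ with $\lambda_i\neq0$. For $y\in\operatorname{int}(K)$ the polynomial $\sum_i(\lambda_i^Tz/\lambda_i^Ty)^p$ belongs to $\mathcal S_p(K)$ and takes the value $m$ at $y$. As for the orthant (cf. [8, 9]), this gives $\rho_p(K)\le m^{1/p}$. Therefore the equality $\rho_p(K)=k^{1/p}$, valid for all polyhedral cones when $p\le2$, survives as an upper estimate for the orthant. By Theorem 3 it fails for other polyhedral cones as soon as $p\ge3$ is fixed and $k$ is large.

Theorem 1 also has a consequence for the $\ell_1$ norm itself. For non-negative forms the following estimate is due to Li (cf. [12]), with a much better constant. Here homogeneity is replaced by convexity.

**Corollary 1.** *Let $u$ be a convex polynomial on $\mathbb R^k$, of degree at most $p$ and not necessarily homogeneous. If $B_1\subseteq\{u\le1\}\subseteq B_\rho$, then $\rho\ge10^{-6}\sqrt{k/p}$.*

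**Proof.** Since $\rho\ge1$, we may choose $P$ and $n$ as in the proof of Theorem 3. Restrict $u$ to $Pd$ coordinates and replace it by its even part. Both inclusions persist, and now $u\ge u(0)$ everywhere. Moreover $u(0)<1$, for otherwise $u$ would be constant.

The non-negative convex polynomial
$$v(z)=\frac{u(z/(64P))-u(0)}{1-u(0)}$$
satisfies the hypotheses of Theorem 1(b). Thus $v(z)\le16$ for some $z\in T$, and $v(z/16)\le1$ because $v(0)=0$. It follows that
$$\rho\ge\frac{\|z\|}{1024P}\ge\frac{h(z)}{1024P}\ge\frac{n-1}{240\cdot1024},$$
and (4) completes the proof. □

### 4.3 Finite dimensional spaces of scalarization functions

One may hope to do better by giving up convexity, or by replacing polynomials with other functions. The argument behind Radon's partition theorem shows that little can be gained without increasing the number of linear parameters.

**Theorem 6.** *Let $k\ge2$, and let $V$ be an $M$-dimensional space of continuous functions on $\mathbb R^k$ containing the constants. There is a proper polyhedral cone $K\subseteq\mathbb R^k$ such that every non-empty set $\mathcal S\subseteq V$ of functions that are $K$-strongly increasing on $K$ satisfies*
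$$\rho(\mathcal S)\ge\frac14\sqrt{\frac{k-1}{\log(M+1)}}.$$

**Proof.** Put $\varepsilon=2\sqrt{\log(M+1)/(k-1)}$. Choose $v_1,\dots,v_{M+1}$ independently and uniformly from $\{\pm1/\sqrt{k-1}\}^{k-1}$. By Hoeffding's inequality, for $i\ne j$ the event $|v_i^Tv_j|\ge\varepsilon$ has probability at most $2(M+1)^{-2}$. Hence there are Euclidean unit vectors $v_1,\dots,v_{M+1}$ with $|v_i^Tv_j|<\varepsilon$ for all $i\ne j$.

The evaluations at the points $w_i=(\varepsilon,v_i)$ are linearly dependent on $V$. So there is a $c\ne0$ with $\sum_ic_is(w_i)=0$ for all $s\in V$. In particular $\sum_ic_i=0$, and both $I=\{i:c_i>0\}$ and $J=\{j:c_j<0\}$ are non-empty. Thus
$$\min_{i\in I}s(w_i)\le\max_{j\in J}s(w_j)\qquad\forall s\in V.\tag{5}$$
Consider the proper polyhedral cone
$$K=\Big\{(t,v)\in\mathbb R\times\mathbb R^{k-1}:\ t\ge\tfrac\varepsilon2\|v\|_\infty,\ \ t+v_i^Tv\ge0\ \ \forall i\in I\Big\}$$
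and the point $y=(2\varepsilon,0)$. The points $w_i$, $i\in I\cup J$, and the points $y-w_j$, $j\in J$, all lie in $\operatorname{int}(K)$. By (5), every $s\in\mathcal S$ satisfies $\min_{i\in I}s(w_i)<s(y)$.

For $i\in I$, the relation $w_i\leqq_K\rho y$ implies $(2\rho-1)\varepsilon\ge1$, which fails for $\rho=1/(2\varepsilon)$. Proposition 4 yields $\rho(\mathcal S)\ge1/(2\varepsilon)$. □

**Remark 3.** For the polynomials of degree at most $p\le k$ we have $M=\binom{k+p}p\le(2ek/p)^p$. Dropping convexity can therefore improve the worst-case factor of Theorem 4 by at most a factor of order $\sqrt{\log(ek/p)}$. The same holds for any other such space $V$ of this dimension, chosen independently of the cone.

**Remark 4.** For fixed degree the same proof gives a moderate constant, again without convexity. Let $k=q^2+1$, where $q>2p$ is a prime power. The graphs of the $q^{2p+1}$ polynomials of degree at most $2p$ over the field with $q$ elements meet pairwise in at most $2p$ points. Their normalized indicator vectors thus have inner products in $[0,2p/q]$. Moreover,
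$$\binom{k+p}p\le(q^2+2)q^{2p-2}<q^{2p+1}.$$
Using these vectors with $\varepsilon=(2p+1)/q$, we obtain a proper polyhedral cone on which the strongly increasing polynomials of degree at most $p$, convex or not, have factor at least $\sqrt{k-1}/(4p+2)$.

## 5 Conclusions

For vector minimization problems with compact image set in the interior of a proper ordering cone, we have determined the worst approximation factor, and with it the worst multiplicative duality gap, of convex polynomial scalarizations. It equals $k$ for degree one and $\sqrt k$ for degree two, and it has order $\sqrt{k/p}$ for degrees $2\le p\le k$. The passage from linear to quadratic scalarization is thus the only increase of a fixed degree that lowers the worst-case exponent of $k$. The constants in Theorem 4 have not been optimized. We also leave open whether the logarithmic factor in Remark 3 can be removed for non-convex polynomials when $p$ grows with $k$.
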